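# Dimension-Free Rates for Neural Network Estimation of the MMSE and a Critical Noise Level for Barron's Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diaz, Kairouz and Sankar bound from below the minimum mean-square error (MMSE) of a private attribute $Y$ given $X+\sigma Z$ by fitting a two-layer network and subtracting an approximation error. We determine the behavior of this error, uniformly in the dimension, when nothing is known about the data except that $|Y|\le1$ and $|X|\le\rho\sigma$. At every noise level, the squared error of a network of size $k$ decays polynomially in $k$. Below a critical value of $\rho$, its worst-case order is exactly Barron's rate $1/k$. Above that value Barron's rate fails. For large $\rho$ the optimal exponent lies between $c/(\rho^2\log^3\rho)$ and $C/\rho^2$, and the converse allows arbitrary weights and activation functions. As a consequence, the neural network estimator yields distribution-free lower bounds for the MMSE whose correction terms do not depend on the dimension. The main tool is an exact expansion of the conditional expectation along directions sampled from the posterior distribution.

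## I. Introduction

Suppose that features $X\in\mathbb R^d$, correlated with a private attribute $Y$, are released through the additive Gaussian mechanism $X^\sigma=X+\sigma Z$. A lower bound for the MMSE of $Y$ given $X^\sigma$ is a privacy guarantee against every adversary [2]. An auditor, however, can only train models of limited size on a finite sample. The auditor therefore needs to know how much better than these models the best adversary can be.

Diaz, Kairouz and Sankar [1] address this question for two-layer networks through Barron's theorem [3], which gives a squared approximation error of order $C_\eta^2/k$. Here $k$ is the network size and $C_\eta$ is the Barron constant of the conditional expectation $\eta$. Their estimates of $C_\eta$ under the Gaussian mechanism concern $d=1$, and their general multivariate estimate has a factor exponential in $d$. They observe that the method appears effective only for large noise, and they leave open whether other architectures would do better.

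In this work we study the approximation error directly. Let $\mathcal E_k(\rho)$ be the worst squared error of the best network of size $k$, over all dimensions and all distributions with $|Y|\le1$ and $|X|\le\rho\sigma$. We prove that

$$\mathcal E_k(\rho)\asymp_\rho \frac1k\qquad\text{for small }\rho,$$

$$e^{-C\rho}\,k^{-C/\rho^2}\ \le\ \mathcal E_k(\rho)\ \le\ C\,k^{-c/(\rho^2\log^3\rho)}\qquad\text{for large }\rho .$$

Thus, at a fixed total signal-to-noise ratio $\rho^2$, there is no curse of dimensionality. On the other hand, the deterioration for small noise is real: the noise level changes the exponent of the rate, and not only its constant. One softmax normalization removes this loss in the exponent.

Section II describes the setting. Section III states the approximation theorems, and Section IV derives lower bounds for the MMSE from them. Section V develops the expansion behind the upper bounds. Section VI contains final remarks, and the appendices complete the proofs.

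**Related Work.** Welfert *et al.* [4] continue the program of [1] with linear models, for which they bound the approximation error under specific data distributions. Gatmiry, Kelner and Lee [5] approximate the scores of Gaussian mixtures by piecewise polynomials whose degree is polynomial in $\rho$ and $\log(1/\epsilon)$. This gives models of quasi-polynomial size. Cole and Lu [6] obtain dimension-free rates for scores under the assumption that the log-density has a low-complexity network representation; see also [7] on shallow score networks. We are not aware of an earlier polynomial, dimension-free rate for two-layer networks under a support assumption alone.

Jalali, Nuzman and Saniee [8] and Daniely [9] prove lower bounds for shallow networks under restrictions on the weights. Our converse uses Daniely's harmonic analysis on a product of spheres, with a standard rank argument in place of the weight restriction.

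The upper bounds borrow several ideas. Combining low-degree concentration with growth bounds for the coefficients goes back to Mansour's theorem on DNF formulas [10]. Our expansion is in the spirit of the interpolation formulas of statistical mechanics [11] and of pinning posterior samples [12]. Lemma 2 is a relative of hypercontractivity for log-subharmonic functions [15], and Appendix B uses the stratified sampling of Makovoz [16].

**Notation.** The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We let $\gamma_v=\mathcal N(v,I)$ and $\gamma=\gamma_0$, with density $\mathfrak n$, and $Z\sim\gamma$. We write $\|\cdot\|_q$ for the norm of $L^q(\gamma)$ and $\|\cdot\|_Q$ for the norm of $L^2(Q)$, and we set $\langle r,g\rangle_Q=\int rg\,dQ$. We take $\operatorname{sgn}(0)=1$.

## II. Problem Setting and Preliminaries

### A. Neural Network-Based MMSE Estimation

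Let $\eta(x)=\mathbb E[Y\mid X^\sigma=x]$ and $\mathrm{mmse}=\mathbb E(Y-\eta(X^\sigma))^2$. Fix a measurable $\phi:\mathbb R\to[-1,1]$ with limits $\pm1$ at $\pm\infty$. The class $\mathcal H_k^\phi$ consists of the functions

$$h(x)=c_0+\sum_{l=1}^k c_l\,\phi(a_l\cdot x+b_l).$$

Given an i.i.d. sample $(X_i^\sigma,Y_i)_{i\le n}$, the estimators of [1] are

$$\mathrm{mmse}_{k,n}=\inf_{h\in\mathcal H_k^\phi}\frac1n\sum_{i=1}^n\big(Y_i-h(X_i^\sigma)\big)^2,\qquad 
\mathrm{mmse}^*_{k,n}=\inf_{h\in\mathcal H_k^\phi}\frac1n\sum_{i=1}^n\big(Y_i-\tanh h(X_i^\sigma)\big)^2 .$$

If $Q$ has a density, every member of $\mathcal H_k^{\operatorname{sgn}}$ is an $L^2(Q)$-limit of members of $\mathcal H_k^\phi$ with the same outer coefficients. It therefore suffices to prove the approximation upper bounds for $\phi=\operatorname{sgn}$.

### B. Additive Gaussian Mechanism

We assume that $|Y|\le1$ and $|X|\le\rho\sigma$, and we rescale so that $\sigma=1$. Let $\mathcal Q_\rho$ be the set of mixtures of the measures $\gamma_v$ with $|v|\le\rho$. Let $\mathcal S_\rho$ be the set of *softmax functions*

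$$f(x)=\int y\,\pi_x(u)\,d\mu(u,y),\qquad \pi_x(u)=\frac{e^{u\cdot x}}{G(x)},\qquad G(x)=\int e^{u\cdot x}\,d\mu, \tag{1}$$

where $\mu$ is a probability measure on $\{|u|\le\rho\}\times[-1,1]$. The law of $X^\sigma$ belongs to $\mathcal Q_\rho$. By Bayes' rule, $\eta\in\mathcal S_\rho$, with $d\mu\propto e^{-|u|^2/2}dP_{X,Y}$.

Writing $\bar u=\int u\,\pi_x\,d\mu$, we have $\nabla f=\int(y-f)u\,\pi_x\,d\mu$ and $\Delta f=\int(y-f)|u-\bar u|^2\pi_x\,d\mu$. Hence

$$|\nabla f|\le\rho,\qquad |\Delta f|\le2\rho^2. \tag{2}$$

The quantity of interest is

$$\mathcal E_k(\rho)=\sup_{d\ge1}\ \sup_{P_{X,Y}}\ \inf_{h\in\mathcal H_k^\phi}\mathbb E\big(\eta(X^\sigma)-h(X^\sigma)\big)^2 .$$

### C. Sampling and Hypercontractivity

Let $\Phi$ be a bounded subset of a Hilbert space, and let $g$ be an average of its elements. If $\Phi$ lies in the unit ball, then some mean of $k$ elements of $\Phi$ is within $k^{-1/2}$ of $g$. This is Maurey's lemma [3]. If $\Phi$ is a union of $n$ cells of diameter at most $\epsilon$, then some combination of $2n$ elements is within $\epsilon n^{-1/2}$ of $g$ [16]. To see this, draw $\lceil nw\rceil$ independent samples from each cell of weight $w$ and compute the variance.

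For a subspace $E$ and a complex $|\zeta|\le1$, the Ornstein–Uhlenbeck operator $T_\zeta^E$ multiplies the Hermite component of degree $j$ in the variables of $E$ by $\zeta^j$. We omit $E$ when it is the whole space. For a unit vector $e$, let

$$\partial_e^*g=(e\cdot x)g-\partial_eg,\qquad D_\tau^e=\partial_e^*\,T_\tau^{\mathbb Re}\quad(0\le\tau<1).$$

Nelson's theorem [13] states that $\|T_\tau g\|_{1+(p-1)/\tau^2}\le\|g\|_p$ for $p>1$ and $0<\tau\le1$. Apply it to $g=e^{\psi/p}$, use Jensen's inequality, and let $p\to\infty$. This gives its exponential form [14]:

$$\|e^{T_\tau\psi}\|_{1/\tau^2}\le\|e^\psi\|_1. \tag{3}$$

## III. Dimension-Free Approximation Rates

The first theorem covers every noise level. For $\rho<1$, it is applied with $\rho=1$.

**Theorem 1.** *Let $\rho\ge1$ and*

$$\beta(\rho)=\frac{c}{\rho^2\log^3(e\rho)}.$$

*Let $Q\in\mathcal Q_\rho$, and let $f$ be a function in $\mathcal S_\rho$ or an average of such functions. For every $k$ there is $h\in\mathcal H_k^\phi$ with $|h|\le k^{1/4}$ and*

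$$\|f-h\|_Q^2\le\min\big\{Ck^{-\beta(\rho)},\ (C\rho)^{Cd}k^{-c}\big\}.$$

For large noise, Barron's rate holds with an absolute constant.

**Theorem 2.** *There is $\rho_0>0$ such that, for all $\rho\le\rho_0$, $Q\in\mathcal Q_\rho$, $f\in\mathcal S_\rho$ and $k\ge1$, some $h\in\mathcal H_k^\phi$ satisfies $\|f-h\|_Q^2\le C/k$.*

The next theorem is the converse. It holds with $Y$ uniform on $\{\pm1\}$ and with unrestricted weights. Each neuron may have its own locally bounded measurable activation function.

**Theorem 3.** *(a) For every $\rho>0$ there is $c_\rho>0$ such that $\mathcal E_k(\rho)\ge c_\rho/k$ for all $k$.*

*(b) There are constants $\rho_1,m_0$ with the following property. If $\rho\ge\rho_1$, $m\ge m_0$ is odd and $d\ge2m$, then for some admissible $P_{X,Y}$ every network $h$ of size at most $2^m$ satisfies*

$$\mathbb E\big(\eta(X^\sigma)-h(X^\sigma)\big)^2\ge\exp\!\big(-C(m/\rho^2+m^{1/3})\big).$$

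*In particular, $\mathcal E_k(\rho)\ge e^{-C\rho}k^{-C/\rho^2}$.*

The proofs are in Appendices A, B and C. Since $\mathcal E_k(\rho)$ is nondecreasing in $\rho$, Theorems 2 and 3 give a threshold.

**Corollary 1.** *There is $\rho_c\in(0,\infty)$ such that $\mathcal E_k(\rho)\asymp_\rho1/k$ for $0<\rho<\rho_c$, while $\sup_k k\,\mathcal E_k(\rho)=\infty$ for $\rho>\rho_c$.*

Solving the bounds of Theorems 1 and 3(b) for $k$ gives the joint dependence on dimension, noise and accuracy.

**Corollary 2.** *Let $\rho\ge\rho_1$ and $L\ge1$. Let $k^*$ be the least size that achieves squared error at most $e^{-L}$ for every admissible distribution in dimension $d$. Then*

$$c\min\{d,\rho^2L,L^3\}-C\ \le\ \log k^*\ \le\ CL+C\min\{d,\rho^2L\}\log^3(e\rho).$$

For $d\ge L\ge\rho$, both sides have order $\min\{d,\rho^2L\}$, up to the factor $\log^3(e\rho)$.

**Remark 1.** A single normalization restores the rate $1/k$ at every noise level, by the standard importance sampling estimate (cf. [17]). Let $\varepsilon_u(x)=e^{u\cdot x-u\cdot u/2}$, and let $q=\mathbb E\varepsilon_X$ be the density of the law $Q$ of $X^\sigma$ with respect to $\gamma$. Draw $k$ copies of $(X,Y)$ and set $q_k=\frac1k\sum\varepsilon_{X_i}$ and $\eta_k=\sum Y_i\varepsilon_{X_i}/\sum\varepsilon_{X_i}$. Then

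$$|\eta_k-\eta|\,q\le\Big|\frac1k\sum_i(Y_i-\eta)\varepsilon_{X_i}\Big|+2|q_k-q|.$$

Since $1/q\le\mathbb E[1/\varepsilon_{X'}]$ for an independent copy $X'$, we obtain $\mathbb E\|\eta_k-\eta\|_Q^2\le16\,\mathbb Ee^{|X-X'|^2}/k\le16e^{4\rho^2}/k$. Theorem 3 therefore separates two-layer networks from one softmax layer by an arbitrarily large power of $1/\epsilon$.

**Remark 2.** The proof of Theorem 1 also applies to $y$ in the unit ball of a Euclidean space, with vector-valued outer coefficients. One reads products with the test function as inner products. Taking $Y=X/(\rho\sigma)$ gives the same rate for the optimal denoiser of any boundedly supported distribution.

## IV. MMSE Lower Bounds

The following bounds require no knowledge of the distribution beyond $\rho$, and no truncation or randomization of extreme values.

**Theorem 4.** *Let $\beta=\beta(\max\{\rho,1\})$ and $\delta\in(0,1)$. In every dimension, each of the following holds with probability at least $1-\delta$:*

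$$\mathrm{mmse}\ge\mathrm{mmse}_{k,n}-Ck^{-\beta}-2\sqrt{2k\log(1/\delta)/n}, \tag{4}$$

$$\mathrm{mmse}\ge\mathrm{mmse}^*_{k,n}-Ck^{-\beta/2}-2\sqrt{2\log(1/\delta)/n}, \tag{5}$$

$$\mathrm{mmse}\ge\mathrm{mmse}_{k,n}-\frac{C}{\delta k}-C\sqrt{\log(3/\delta)/n}\qquad\text{if }\rho\le\rho_0. \tag{6}$$

*Proof.* The expected loss of a predictor $h$ is $\mathrm{mmse}+\|h-\eta\|_Q^2$. The loss of the network in Theorem 1 lies in $[0,4\sqrt k]$, so Hoeffding's inequality gives (4).

For (5), let $\epsilon=k^{-\beta}/2$ and write

$$\operatorname{artanh}\big((1-\epsilon)\eta\big)=\frac12\int_{-1+\epsilon}^{1-\epsilon}\frac{\eta}{1+a\eta}\,da .$$

The function $(1-|a|)\eta/(1+a\eta)$ belongs to $\mathcal S_\rho$: reweight $\mu$ by $1+ay$ and replace $y$ by $(1-|a|)y/(1+ay)$. So the left side is $\log(1/\epsilon)$ times an average of softmax functions. Since $\tanh$ is 1-Lipschitz, Theorem 1 gives $h\in\mathcal H_k^\phi$ with

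$$\|\tanh h-\eta\|_Q^2\le2\epsilon^2+Ck^{-\beta}\log^2(1/\epsilon)\le Ck^{-\beta/2}.$$

The loss now lies in $[0,4]$, and Hoeffding's inequality applies again.

For (6), take $h$ from Theorem 2 and expand

$$(Y-h)^2=(Y-\eta)^2+(h-\eta)^2-2(h-\eta)(Y-\eta).$$

We allow each of the three empirical means a failure probability of $\delta/3$. The first is controlled by Hoeffding's inequality. The second, say $\hat e$, is at most $C/(\delta k)$ by Markov's inequality. Conditionally on the features, Hoeffding's inequality bounds the third by $2\sqrt{2\hat e\log(3/\delta)/n}\le\hat e+2\log(3/\delta)/n$. As $\mathrm{mmse}_{k,n}\le1$, we may assume $\log(3/\delta)\le n$, and (6) follows. ∎

A standard argument shows that these bounds are not made vacuous by overfitting.

**Proposition 1.** *If $\phi=\operatorname{sgn}$, then with probability at least $1-\delta$,*

$$\mathrm{mmse}_{k,n}\ge\mathrm{mmse}-C\frac{kd\log(en)}n-C\sqrt{\log(2/\delta)/n}.$$

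*Proof.* Condition on the features. By Sauer's lemma, the vectors $((h-\eta)(X_i^\sigma))_{i\le n}$ lie in a union of at most $(en)^{(d+1)k}$ subspaces of dimension at most $k+2$. The residual vector $\xi=(Y_i-\eta(X_i^\sigma))_{i\le n}$ has independent, bounded, centered coordinates. Its projection on one such subspace has squared norm larger than $C(k+x)$ with probability at most $e^{-x}$. A union bound gives $n\,\mathrm{mmse}_{k,n}\ge|\xi|^2-C(kd\log(en)+\log(2/\delta))$ with probability $1-\delta/2$. Finally, apply Hoeffding's inequality to $|\xi|^2/n$, without conditioning. ∎

Thus (4) is valid and within $\epsilon$ of the true MMSE with $k=\lceil(C/\epsilon)^{1/\beta}\rceil$ threshold units and $n$ of order $kd\epsilon^{-2}\log(kd/\epsilon\delta)$.

## V. A General Expansion for Softmax Functions

Fix $f\in\mathcal S_\rho$ as in (1). Given pairs $(u_1,y_1),\dots,(u_t,y_t)$, define

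$$p_t(x)=\prod_{i=1}^t\pi_x(u_i),\qquad g_t=p_t\cdot\Big(f-\frac1t\sum_{i=1}^ty_i\Big),\qquad p_0=1,\quad g_0=f.$$

Then $|g_t|\le2p_t$ and $\int p_t\,d\mu^t=1$. Indeed, $p_t(x)$ is the density of $t$ independent posterior samples given $x$.

Let $V_t=\operatorname{span}(u_1,\dots,u_t)$. Write the component of $u_i$ orthogonal to $V_{i-1}$ as $\ell_ie_i$, where $|e_i|=1$ and $0\le\ell_i\le\rho$. For $\tau\in[0,1)^t$ and $|\zeta|\le1$, define

$$\Psi_t(\tau;\zeta)=\int\ell_1\cdots\ell_t\;D_{\tau_1}^{e_1}\cdots D_{\tau_t}^{e_t}\,T_\zeta^{V_t^\perp}g_t\;d\mu^t .$$

Tuples with some $\ell_i=0$ contribute zero. Note that $\Psi_0(\zeta)=T_\zeta f$.

The first lemma expresses the effect of smoothing the directions not yet sampled through one further sample.

**Lemma 1.** *For $0\le a<b\le1$,*

$$\Psi_t(\tau;b)=\Psi_t(\tau;a)-(t+1)\int_a^b\Psi_{t+1}\big((\tau,s);s\big)\,ds.$$

*Proof.* For $e\perp V_t$ we have $\partial_ep_t=-t\,p_t\int(e\cdot u)\pi_x\,d\mu$ and $\partial_ef=\int(e\cdot u)(y-f)\pi_x\,d\mu$. The product rule gives, also when $t=0$,

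$$\partial_eg_t=-(t+1)\int(e\cdot u_{t+1})\,g_{t+1}\,d\mu(u_{t+1},y_{t+1}).$$

Let $E=V_t^\perp$. On Hermite polynomials one checks that $\frac d{ds}T_s^E=\sum_e\partial_e^*T_s^E\partial_e$, where $e$ runs over an orthonormal basis of $E$. Since $\sum_e(e\cdot u_{t+1})\partial_e^*=\ell_{t+1}\partial^*_{e_{t+1}}$, we obtain

$$\frac d{ds}T_s^Eg_t=-(t+1)\int\ell_{t+1}D_s^{e_{t+1}}T_s^{V_{t+1}^\perp}g_{t+1}\,d\mu .$$

Integrate over $s$, apply the bounded operators $\ell_iD_{\tau_i}^{e_i}$, and integrate against $\mu^t$. The interchanges are valid because $g_t$ and its derivatives grow at most exponentially, uniformly over the tuples. ∎

The second lemma shows that posterior samples carry little information about small Gaussian displacements of $x$.

**Lemma 2.** *For $a\in\mathbb R^d$, $s>0$ and $q\ge1$,*

$$\int\|p_t\|_{L^q(\mathcal N(a,sI))}\,d\mu^t\le e^{t(q-1)s\rho^2/2}.$$

*Proof.* By Jensen's inequality, $\mathbb E\log G(x+\sqrt\kappa Z)\le\log G(x)+\kappa\rho^2/2$. Let $\psi(z)=\log p_t(a+\sqrt{qs}\,z)$. Since $\log p_t+t\log G$ is linear, the choice $\kappa=(q-1)s$ gives

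$$\log p_t(a+\sqrt s\,z)\le T_{1/\sqrt q}\,\psi(z)+t(q-1)s\rho^2/2 .$$

By (3), $\|p_t\|_{L^q(\mathcal N(a,sI))}\le e^{t(q-1)s\rho^2/2}\,\mathbb Ep_t(a+\sqrt{qs}\,Z)$. Integrate against $\mu^t$. ∎

A direct use of the triangle inequality in $L^2(\gamma)$ would lose a factor $e^{t\rho^2/2}$ in the norm of $\Psi_t$. The next lemma reduces this loss by applying the triangle inequality only at scale $s$.

**Lemma 3.** *Let $Q\in\mathcal Q_\rho$, $0<s\le1$, $\tau\in[1-s,1)^t$ and $\operatorname{Re}\frac1{1-\zeta}\ge\frac3{4s}$. Then*

$$\|\Psi_t(\tau;\zeta)\|_Q\le2e^{(t+1)s\rho^2}\prod_{i=1}^t\frac{\sqrt2\,\rho}{\sqrt{1-\tau_i}} .$$

*Moreover, $\zeta\mapsto\Psi_t(\tau;\zeta)\in L^2(Q)$ is holomorphic for $|\zeta|<1$.*

*Proof.* We first establish operator bounds in dimension one. Let $|w|<1$ and $b\in\mathbb C$. If a polynomial $g$ has coefficients $c_n$ in the orthonormal Hermite basis, then $T_w[g(\cdot+b)]$ has coefficients $c'_n=w^n\sum_j\binom{n+j}j^{1/2}b^jc_{n+j}/\sqrt{j!}$. By the Cauchy–Schwarz inequality,

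$$|c_n'|^2\le e^{|b|^2/(1-|w|^2)}\sum_j\binom{n+j}j|w|^{2n}(1-|w|^2)^j|c_{n+j}|^2 .$$

Summing over $n$ gives $\|T_w[g(\cdot+b)]\|_2\le e^{|b|^2/(2(1-|w|^2))}\|g\|_2$. Since $(T_wg)(v+\cdot)=T_w[g(wv+\cdot)]$, we may apply this to $g(v+\cdot)$ with $b=(w-1)v$. Hence, as an operator on $L^2(\gamma_v)$,

$$\|T_w\|\le\exp\frac{|1-w|^2v^2}{2(1-|w|^2)} . \tag{7}$$

For $0\le w<1$, write $(D_wg)(v+\cdot)=(\partial^*+v)T_{\sqrt w}\,T_{\sqrt w}[g(wv+\cdot)]$. On $L^2(\gamma)$ we have $\|\partial^*T_{\sqrt w}\|^2=\sup_n(n+1)w^n\le1/(1-w)$. Therefore, on $L^2(\gamma_v)$,

$$\|D_w\|\le\frac{(1+|v|)e^{v^2/2}}{\sqrt{1-w}}\le\frac{\sqrt2\,e^{v^2}}{\sqrt{1-w}} . \tag{8}$$

These bounds tensorize. They extend to functions of exponential growth by the density of polynomials in $L^2(\gamma+\gamma_v)$. As (7) is locally uniform in $|w|<1$, they also give the claimed holomorphy.

Next, put $w=1-(1-\zeta)/s$ and $w_i=1-(1-\tau_i)/s$. The hypotheses say that $0\le w_i<1$ and $|1-w|^2\le2(1-|w|^2)$. Let $\xi,z$ be independent standard Gaussian vectors, let $x=\sqrt{1-s}\,\xi+\sqrt s\,z$, and write $g^\xi(z)=g(x)$. We claim that

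$$\Big(\prod_iD^{e_i}_{\tau_i}\,T_\zeta^{V_t^\perp}g\Big)(x)=s^{-t/2}\,\mathbb E\Big[\Big(\prod_iD^{e_i}_{w_i}\,T_w^{V_t^\perp}g^\xi\Big)(z)\ \Big|\ x\Big]. \tag{9}$$

By density, it suffices to check this for $g=\varepsilon_\lambda=e^{\lambda\cdot x-\lambda\cdot\lambda/2}$. On these functions, $T_\zeta^E$ multiplies the $E$-component of $\lambda$ by $\zeta$, and $\partial_e^*$ differentiates in $\lambda$ along $e$. Thus (9) follows from $\mathbb E[\varepsilon_a(\xi)\varepsilon_b(z)\mid x]=\varepsilon_{\sqrt{1-s}\,a+\sqrt s\,b}(x)$.

Now fix $|v|\le\rho$, and give $\xi$ and $z$ the means $\sqrt{1-s}\,v$ and $\sqrt s\,v$. Then $x\sim\gamma_v$, and the conditional law of $(\xi,z)$ given $x$ is unchanged. Integrate (9) over the tuples with $g=\ell_1\cdots\ell_t\,g_t$, and apply the conditional Jensen inequality. For each fixed $\xi$, use the triangle inequality together with (7) and (8) in the variable $z$. This yields

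$$\|\Psi_t(\tau;\zeta)\|_{\gamma_v}\le e^{s\rho^2}\prod_i\frac{\sqrt2\,\rho}{\sqrt{s(1-w_i)}}\ \sup_a\int2\|p_t\|_{L^2(\mathcal N(a,sI))}\,d\mu^t .$$

Lemma 2 and the identity $s(1-w_i)=1-\tau_i$ give the bound for $\gamma_v$. Averaging its square over $v$ gives the bound for $Q$. ∎

## VI. Summary and Final Remarks

Under the Gaussian mechanism, two-layer networks approach the best adversary at a polynomial rate that does not depend on the dimension or on the data distribution (Theorem 1). The worst-case rate is exactly $1/k$ for large noise, and its exponent is $\rho^{-2+o(1)}$ for small noise (Theorems 1–3). This makes the lower bounds of [1] available in every dimension (Theorem 4), and it shows that their weakness for small noise is inherent in the architecture with identity output.

Several questions remain. We do not know the value of $\rho_c$, or whether the factor $\log^3\rho$ can be removed. Theorem 3 does not cover networks with hyperbolic tangent output. Our constants are absolute but have not been evaluated, which numerical use of Theorem 4 would require. Finally, as in [1], the estimators are global minima, and we make no claim about the cost of computing them.

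## Appendix A: Proof of Theorem 1

Throughout this appendix $\rho\ge1$. We show that a function with small correlation with all plane waves also has small correlation with $f$. The first step concerns $\Psi_t(\tau;0)$, which is an average of functions of $t$ variables.

**Lemma 4.** *Let $\tilde r\in L^{3/2}(\gamma)$ satisfy $|\int\tilde r\,e^{i\omega\cdot x}d\gamma|\le\epsilon$ for all $\omega$. For $\tau\in(0,1)^t$,*

$$\Big|\int\tilde r\,\Psi_t(\tau;0)\,d\gamma\Big|\le2\sqrt{\epsilon\|\tilde r\|_{3/2}}\ \prod_{i=1}^t\frac{C\rho}{(1-\tau_i)^{11/12}}\ \mathbb E\exp\sum_{i=1}^t\min\{\tfrac37,12\tau_i^2\}(e_i\cdot z)^2,$$

*where $z$ and the tuple have joint law $p_t(z)\,d\gamma(z)\,d\mu^t$, and tuples with some $\ell_i=0$ are omitted.*

*Proof.* In dimension one, Mehler's formula gives $D_\tau g=\int K_{\tau,z}\,g(z)\,d\gamma(z)$, where

$$K_{\tau,z}(x)=\frac{x-\tau z}{v}\,\frac{d\mathcal N(\tau z,v)}{d\gamma}(x)=\frac{e^{z^2/2}}{\tau v}\,(\xi+\sqrt v\,z)\,e^{-\xi^2/2},$$

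with $v=1-\tau^2$ and $\xi=(\tau x-z)/\sqrt v$. Let $\|g\|_W$ be the total variation of the measure whose Fourier transform is $g$. This norm is submultiplicative and dominates the supremum norm. The two expressions for the kernel give

$$\|K_{\tau,z}\|_1\le v^{-1/2},\qquad\text{and}\qquad\|K_{\tau,z}\|_W\le2v^{-1}(1+|z|)e^{z^2/2}\ \text{ if }\tau\ge\tfrac12. \tag{10}$$

Since $\|K\|_3\le\|K\|_1^{1/3}\|K\|_W^{2/3}$ and $5/12<3/7$, for $\tau\ge1/2$ we obtain

$$\big(\|K_{\tau,z}\|_W\|K_{\tau,z}\|_3\big)^{1/2}\le C(1-\tau)^{-11/12}e^{3z^2/7}. \tag{11}$$

If $\tau<1/2$, then $D_\tau=D_{1/2}T_{2\tau}$. Hence $K_{\tau,z}=\mathbb EK_{1/2,z'}$ with $z'\sim\mathcal N(2\tau z,1-4\tau^2)$, and

$$\mathbb Ee^{3z'^2/7}\le\sqrt7\exp\frac{12\tau^2z^2}{1+24\tau^2}\le\sqrt7\exp\big(\min\{\tfrac37,12\tau^2\}z^2\big).$$

Finally,

$$\Psi_t(\tau;0)(x)=\iint g_t(z)\prod_i\ell_iK_{\tau_i,\,e_i\cdot z}(e_i\cdot x)\,d\gamma(z)\,d\mu^t .$$

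Write each factor with $\tau_i<1/2$ as an average, as above. Each resulting product $K$ of kernels satisfies $|\int\tilde rK\,d\gamma|\le\min\{\epsilon\|K\|_W,\|\tilde r\|_{3/2}\|K\|_3\}$. Take the geometric mean of these two bounds and use (11) and the orthonormality of the $e_i$. ∎

**Proposition 2.** *Let $f\in\mathcal S_\rho$, $Q\in\mathcal Q_\rho$ and $\|r\|_Q\le1$. Suppose that $|\langle r,e^{i\omega\cdot x}\rangle_Q|\le\epsilon$ for all $\omega$. Then*

$$|\langle r,f\rangle_Q|\le\min\big\{C\epsilon^{c/(\rho^2\log^3(e\rho))},\ (C\rho)^{3d}\epsilon^{1/2}\big\}.$$

*Proof.* We may assume that $0<\epsilon\le1$.

*Step 1: expansion over a short interval.* Let $S=1/(64\rho^2)$ and

$$A_t(\zeta)=(-1)^tt!\int_{1>\tau_1>\dots>\tau_t>1-S}\Psi_t(\tau;\zeta)\,d\tau,\qquad a_t(\zeta)=\langle r,A_t(\zeta)\rangle_Q .$$

By Lemma 3, whenever $S\le s\le1$ and $\operatorname{Re}\frac1{1-\zeta}\ge\frac3{4s}$,

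$$|a_t(\zeta)|\le2e^{(t+1)s\rho^2}\big(2\sqrt2\,\rho\sqrt S\big)^t=2e^{(t+1)s\rho^2}8^{-t/2}. \tag{12}$$

Iterating Lemma 1 writes $f$ as $\sum_{j<t}A_j(1-S)$ plus a remainder. The remainder is the integral defining $A_t$, with $\zeta$ replaced by $\tau_t$, so its norm obeys the bound (12) with $s=S$. Since $e^{1/64}8^{-1/2}<e^{-1}$,

$$\langle r,f\rangle_Q=\sum_{t\ge0}a_t(1-S),\qquad|a_t(1-S)|\le3e^{-t}. \tag{13}$$

*Step 2: a bound near $\zeta=0$.* We claim that, for a small absolute constant $c_0$,

$$|a_t(\zeta)|\le\epsilon^{1/2}e^{C(t+1)\rho^2}\qquad\text{for }0\le\zeta\le\zeta_0:=c_0/\rho. \tag{14}$$

Continue to iterate Lemma 1, now from $\zeta$ down to $0$. This gives

$$A_t(\zeta)=\sum_{m\ge t}(-1)^mm!\int\Psi_m(\tau;0)\,d\tau, \tag{15}$$

where the integral is over $1>\tau_1>\dots>\tau_t>1-S$ and $\zeta>\tau_{t+1}>\dots>\tau_m>0$. To justify this, note that the first bound in (10) gives $\|\Psi_m(\tau;s)\|_1\le2\prod_i\rho(1-\tau_i)^{-1/2}$ for $0\le s\le1$. The $m$th remainder therefore has $L^1(\gamma)$-norm at most $2\binom mt(4\rho\zeta)^{m-t}$, which tends to zero.

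Put $q=dQ/d\gamma$ and $\tilde r=rq$. Hölder's inequality gives $\|\tilde r\|_{3/2}\le\|q\|_3^{1/2}\le e^{\rho^2/2}$.

We next bound the expectation in Lemma 4. Let $z_V$ denote the projection of $z$ on $V$. For $0<a\le6/13$, let $p'=12/(25a)$, and let $p$ be the conjugate exponent, so that $p-1\le Ca$. By Hölder's inequality and Lemma 2,

$$\mathbb Ee^{a|z_{V_m}|^2}\le25^{m/(2p')}\int\|p_m\|_p\,d\mu^m\le e^{Cam\rho^2}.$$

The marginal law of $z$ and the first $t$ pairs is $p_t\,d\gamma\,d\mu^t$. Hölder's inequality with exponents $14/13$ and $14$ therefore gives

$$\mathbb E\exp\big(\tfrac37|z_{V_t}|^2+12\zeta^2|z_{V_m}|^2\big)\le e^{Ct\rho^2+Cm\zeta^2\rho^2}.$$

By Lemma 4, the pairing of $\tilde r$ with the $m$th term of (15) is at most

$$2\sqrt{\epsilon\|\tilde r\|_{3/2}}\;2^m(C\rho)^t(C\rho\zeta)^{m-t}e^{Ct\rho^2+Cm\zeta^2\rho^2}.$$

For small $c_0$ this is a convergent geometric series in $m$. The same estimate holds with $\epsilon=1$ for every $\tilde r$ in the unit ball of $L^{3/2}(\gamma)$. Thus (15) also converges in $L^3(\gamma)$ and may be paired with $\tilde r$ term by term. This proves (14).

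*Step 3: analytic continuation.* Let $\Lambda=\log(1/S)$ and $\kappa=1+1/\Lambda$. In the variable $\xi=1/(1-\zeta)$, consider the sector

$$\Omega=\{\xi:|\arg(4\xi-3)|<\pi/(2\kappa)\}.$$

On $\Omega$ we have $\operatorname{Re}\xi>3/4$ and $\operatorname{Re}\xi\ge|\xi|\cos\frac\pi{2\kappa}\ge|\xi|/(\Lambda+1)$. Consequently $1/\operatorname{Re}\xi\le(\Lambda+1)^2\operatorname{Re}(1/\xi)$. By (12) with $s=\max\{S,3/(4\operatorname{Re}\xi)\}$, the subharmonic function

$$F(\xi)=\log|a_t(1-1/\xi)|-(t+1)\big(1+\rho^2(\Lambda+1)^2\operatorname{Re}(1/\xi)\big)$$

is nonpositive on $\Omega$.

The map $w=(4\xi-3)^\kappa$ sends $\Omega$ conformally onto the right half-plane. The preimage of $I=[1,1+\zeta_0]$ is contained in $I$, where $0\le\zeta\le\zeta_0$. So (14) gives

$$F\le-M\ \text{ for }w\in I,\qquad M=\tfrac12\log(1/\epsilon)-C(t+1)\rho^2 .$$

Consider the Green potential

$$U(w)=\frac1{\zeta_0}\int_I\log\Big|\frac{w+b}{w-b}\Big|\,db .$$

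It is continuous on the closed half-plane and harmonic off $I$. It vanishes on the imaginary axis and at infinity, and $U\le C\Lambda$ on $I$. If $M>0$, the maximum principle gives $F\le-MU/(C\Lambda)$.

The point $\zeta=1-S$ corresponds to a real $w\in(2,16/S)$, where $U\ge2/w\ge S/8$. Hence $F(1/S)\le-cSM/\Lambda$, and this inequality is trivial if $M\le0$. Since $\rho^2S=1/64$, we conclude that

$$|a_t(1-S)|\le e^{C_1(t+1)\Lambda^2}\epsilon^{cS/\Lambda}$$

for some absolute $C_1\ge1$. Take the weighted geometric mean of this bound and the bound in (13), giving this one the weight $1/(4C_1\Lambda^2)$. We get $|a_t(1-S)|\le Ce^{-t/2}\epsilon^{cS/\Lambda^3}$. Summing over $t$ proves the first estimate.

*Step 4: the estimate involving $d$.* Rescale by $x\mapsto x/(2\rho)$. The image of $Q$ has density at most $2(2\rho)^d$ with respect to $\gamma$, so the corresponding $\tilde r$ satisfies $\|\tilde r\|_{3/2}^2\le2(2\rho)^d$. The rescaled $f$ belongs to $\mathcal S_{2\rho^2}$, and $\epsilon$ is unchanged. Iterate Lemma 1 from $1$ down to $0$. The iteration terminates because $\Psi_{d+1}=0$. Apply Lemma 4 to each term, bounding its expectation by $\mathbb Ee^{3|z|^2/7}=7^{d/2}$. The total is at most $(C\rho)^{3d}\epsilon^{1/2}$. ∎

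**Proof of Theorem 1.** Let $\|r\|_Q\le1$, and let $H\in(0,1]$ satisfy $|\langle r,\operatorname{sgn}(a\cdot x+b)\rangle_Q|\le H$ for all $a,b$. For a unit vector $e$ and $\lambda\ge0$,

$$e^{i\lambda e\cdot x}=1+i\lambda\int_0^\infty\big(e^{i\lambda b}\mathbf 1_{e\cdot x>b}-e^{-i\lambda b}\mathbf 1_{-e\cdot x>b}\big)\,db. \tag{16}$$

Each indicator has correlation at most $\min\{H,e^{-(b-\rho)_+^2/4}\}$ with $r$. Therefore

$$|\langle r,e^{i\omega\cdot x}\rangle_Q|\le H\big(1+C\rho|\omega|\sqrt{\log(e/H)}\big).$$

We remove the factor $|\omega|$ by smoothing. Let $s=H/\rho^2$, $x\sim Q$, $x'=(x+\sqrt sZ)/\sqrt{1+s}$ and $r'(x')=\mathbb E[r(x)\mid x']$. The law $Q'$ of $x'$ belongs to $\mathcal Q_\rho$, and $\|r'\|_{Q'}\le1$. The correlations of $r'$ with plane waves are at most

$$\sup_\omega e^{-s|\omega|^2/2}|\langle r,e^{i\omega\cdot x}\rangle_Q|\le C\rho^2H^{1/4}.$$

For $f\in\mathcal S_\rho$, the function $f(\sqrt{1+s}\,\cdot)$ belongs to $\mathcal S_{2\rho}$. Also, (2) gives $|\mathbb Ef(\cdot+\sqrt sZ)-f|\le\rho^2s=H$ pointwise. Proposition 2 now yields

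$$|\langle r,f\rangle_Q|\le BH^\theta, \tag{17}$$

both for $(B,\theta)=\big(C,\,c/(\rho^2\log^3(e\rho))\big)$ and for $(B,\theta)=\big((C\rho)^{4d},1/8\big)$. Inequality (17) extends to averages of softmax functions.

Let $\mathcal K$ be the convex hull of the functions $\pm k^{1/4}\operatorname{sgn}(a\cdot x+b)$. By duality in $L^2(Q)$,

$$\operatorname{dist}(f,\mathcal K)=\sup_{\|r\|_Q\le1}\Big(\langle r,f\rangle_Q-\sup_{g\in\mathcal K}\langle r,g\rangle_Q\Big)\le\sup_{0<H\le1}\big(BH^\theta-k^{1/4}H\big)\le B\,(Bk^{-1/4})^\theta .$$

Maurey's lemma replaces an element of $\mathcal K$ by a network of size $k$, bounded by $k^{1/4}$, at an additional distance $k^{-1/4}$. The two choices of $(B,\theta)$ give the two bounds. ∎

## Appendix B: Proof of Theorem 2

Throughout this appendix $\rho\le1$. To obtain the exact rate, we sample whole subnetworks instead of single neurons. For $r\in L^2(Q)$, define

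$$N(r)=\sup\Big\{\frac{|\langle r,h\rangle_Q|}{\sqrt j\,\|h\|_Q}:\ j\ge1,\ h\in\mathcal H_j^{\operatorname{sgn}},\ \|h\|_Q>0\Big\}.$$

**Lemma 5.** *For $\lambda,\omega\in\mathbb R^d$, we have $|\langle r,e^{(\lambda+i\omega)\cdot x}\rangle_Q|\le CN(r)(1+|\omega|)e^{7|\lambda|^2}$.*

*Proof.* Write $\lambda=|\lambda|e$ with $|e|=1$, and fix a subspace $E$ of dimension at most two that contains $e$ and $\omega$. The marginal of $Q$ on $E$ is at most $C\,\mathcal N(0,2I)$. Consider the functions

$$(1+b^2)\mathbf 1_{e'\cdot x>b},\qquad e'\in E,\quad|e'|=1,\quad b\ge0 .$$

Under $\mathcal N(0,2I)$, rotating $e'$ by an angle $\vartheta$, or increasing $b$ by $\vartheta$, changes the half-plane by a set of measure at most $C\vartheta e^{-b^2/4}$. Hence these functions depend on $(e',\arctan b)$ in a uniformly $\frac12$-Hölder way in $L^2(Q)$. They can therefore be divided into $n$ cells of diameter $Cn^{-1/4}$.

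For $s\in\mathbb R$, let $F_s(x)=\mathfrak n(e\cdot x-s)e^{i\omega\cdot x}$. It is a Gaussian mixture of plane waves with frequencies in $E$, and $\|F_s\|_Q\le Ce^{-s^2/10}$. By (16), $F_s$ is a constant plus an integral of the functions above against a complex measure of total variation at most $C(1+|\omega|)$. Apply stratified sampling to the four positive parts of this measure. We obtain networks $h_n$ with complex coefficients and size at most $8n$ such that

$$\|F_s-h_n\|_Q\le C(1+|\omega|)n^{-3/4}.$$

Take $n=\lceil e^{2s^2/15}\rceil$ and write $F_s=h_n+\sum_{j\ge0}(h_{2^{j+1}n}-h_{2^jn})$. The definition of $N(r)$ gives

$$|\langle r,F_s\rangle_Q|\le CN(r)(1+|\omega|)\Big(\sqrt n\,e^{-s^2/10}+\sum_j(2^jn)^{-1/4}\Big)\le CN(r)(1+|\omega|)e^{-s^2/30}.$$

It remains to use $e^{(\lambda+i\omega)\cdot x}=e^{-|\lambda|^2/2}\int e^{|\lambda|s}F_s(x)\,ds$. ∎

**Lemma 6.** *Let $e_1,\dots,e_t$ be orthonormal. Let $\psi$ be a smooth function of $x_i=e_i\cdot x$, $i\le t$, whose derivatives of all orders grow at most exponentially. Put $\bar\psi=|\psi|+|\nabla\psi|$. Then*

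$$\Big|\Big\langle r,\prod_iD_{\tau_i}^{e_i}\psi\Big\rangle_Q\Big|\le C^{t+1}N(r)\,\|\bar\psi\|_{64}\prod_i(1-\tau_i)^{-3/4}.$$

*Proof.* Let $\kappa=1/32$. For $\xi\in\mathbb R^t$, set

$$\psi_\xi(z)=\psi(z)\,\mathfrak n(z-\xi)\,e^{-\kappa\xi\cdot z}=\psi(z)\,\mathfrak n\big(z-(1-\kappa)\xi\big)\,e^{-(\kappa-\kappa^2/2)|\xi|^2}.$$

Fourier inversion gives $\psi(z)=\iint\widehat{\psi_\xi}(\omega)\,e^{\alpha\cdot z}\,d\omega\,d\xi$, where $\alpha=\kappa\xi+i\omega$ and the transform includes the factor $(2\pi)^{-t}$. This integral converges absolutely in $L^2(\gamma_v)$, uniformly over $|v|\le1$. Moreover,

$$\prod_iD^{e_i}_{\tau_i}\,e^{\alpha\cdot x}=\prod_i(x_i-\tau_i\alpha_i)\exp\big(\tau_i\alpha_ix_i+(1-\tau_i^2)\alpha_i^2/2\big).$$

Write each linear factor $x_i$ as the average of $w^{-1}e^{wx_i}$ over the complex unit circle. The right side becomes a mixture of exponentials $e^{(\lambda+i\omega')\cdot x}$ with $|\lambda|\le\kappa|\xi|+\sqrt t$ and $|\omega'|\le|\omega|+\sqrt t$. By Lemma 5, its correlation with $r$ is at most

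$$C^{t+1}N(r)(1+|\omega|)\,e^{15\kappa^2|\xi|^2}\prod_i(1+|\omega_i|)e^{-(1-\tau_i)\omega_i^2/2}.$$

Apply the Cauchy–Schwarz inequality in $\omega$ and then Plancherel's theorem. The quantity in the lemma is at most $C^{t+1}N(r)\prod_i(1-\tau_i)^{-3/4}$ times

$$\int e^{15\kappa^2|\xi|^2}\big\||\psi_\xi|+|\nabla\psi_\xi|\big\|_{L^2(dz)}\,d\xi\le C\int e^{-|\xi|^2/64}\,\|\bar\psi\|_{L^2(\gamma_{(1-\kappa)\xi})}\,d\xi .$$

By Jensen's inequality, this is at most $C^{t+1}\|\bar\psi\|_{L^2(\mathcal N(0,vI))}$, where $v=1+32(1-\kappa)^2<32$. As $v<32$, the density of $\mathcal N(0,vI)$ with respect to $\gamma$ on $\mathbb R^t$ has $L^{32/31}(\gamma)$-norm at most $C^t$. Hölder's inequality completes the proof. ∎

**Proof of Theorem 2.** Iterate Lemma 1 from $1$ down to $0$. By Lemma 3 with $s=1$, the $t$th remainder has norm at most $2e^{(t+1)\rho^2}(2\sqrt2\rho)^t$. Thus, for small $\rho$,

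$$f=\sum_{t\ge0}(-1)^tt!\int_{1>\tau_1>\dots>\tau_t>0}\Psi_t(\tau;0)\,d\tau\qquad\text{in }L^2(Q).$$

Apply Lemma 6 to $\psi=T_0^{V_t^\perp}g_t$. By (2) and $|\nabla p_t|\le2t\rho\,p_t$, we have $\|\bar\psi\|_{64}\le C(t+1)\|p_t\|_{64}$. Lemma 2 and the integrability of $(1-\tau)^{-3/4}$ then give, for $\rho\le\rho_0$,

$$|\langle r,f\rangle_Q|\le CN(r)\sum_{t\ge0}(t+1)(C\rho)^te^{32t\rho^2}\le C_0N(r).$$

By the separation theorem, $f$ lies in the closed convex hull of the functions $C_0h/\sqrt j$ with $h\in\mathcal H_j^{\operatorname{sgn}}$ and $\|h\|_Q=1$. In particular, $f$ is within $k^{-1/2}$ of a finite sum $g=\sum_lc_lh_l/\sqrt{j_l}$, where $h_l\in\mathcal H^{\operatorname{sgn}}_{j_l}$, $\|h_l\|_Q=1$, $c_l>0$ and $\sum_lc_l=C_0$.

Let $M_l$ be independent Poisson variables with means $\lambda_l=kc_l/(2C_0j_l)$, and set

$$h=\sum_l\frac{M_l}{\lambda_l}\,\frac{c_lh_l}{\sqrt{j_l}} .$$

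The expected size of $h$ is at most $\sum_l\lambda_lj_l=k/2$, and $\mathbb E\|h-g\|_Q^2=\sum_lc_l^2/(\lambda_lj_l)=2C_0^2/k$. By Markov's inequality, some realization has size at most $k$ and satisfies $\|h-g\|_Q^2\le8C_0^2/k$. ∎

## Appendix C: Proof of Theorem 3

We start with a bound on a product of spheres. Let $m\ge4$, and let $\theta,\theta'$ be independent and uniform on $S^{m-1}$. Let $P_n$ be the orthonormal polynomials of the law of $s=\theta\cdot\theta'$. Let $\mathbb H_n$ be the space of spherical harmonics of degree $n$, and let $d_n=\dim\mathbb H_n$. We use the following standard facts [18].

- We have $d_1=m$ and $d_n\ge\binom{n+m-2}n$.
- For any orthonormal basis $(\Upsilon_j)$ of $\mathbb H_n$, $P_n(\theta\cdot\theta')=d_n^{-1/2}\sum_j\Upsilon_j(\theta)\Upsilon_j(\theta')$.
- The elements of $\mathbb H_n$ invariant under the rotations that fix a given unit vector form a line.
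- We have $sP_n=a_{n+1}P_{n+1}+a_nP_{n-1}$, where $a_0=0$ and $a_n^2=\frac{n(n+m-3)}{(2n+m-2)(2n+m-4)}$ for $n\ge1$.

**Lemma 7.** *Let $K>0$, let $n\le m$ be odd, and set $\alpha_n=|\mathbb E[\tanh(Ks)P_n(s)]|$. Every network $h$ of size at most $d_n/2$ satisfies $\mathbb E\big(\tanh(Ks)-h(\theta,\theta')\big)^2\ge\alpha_n^2/2$. Moreover,*

$$\alpha_n\ge\frac{\pi\,e^{-15m/K}}{K^2+\pi^2/4},\qquad\alpha_1\ge\frac{2K}{(K^2+\pi^2/4)\sqrt m}.$$

*Proof.* Project onto $\mathbb H_n\otimes\mathbb H_n$, viewed as a space of matrices. The target becomes $\pm\alpha_nd_n^{-1/2}$ times the identity, and constants become zero. A neuron is a function of $w\cdot\theta+w'\cdot\theta'$, so it is invariant under separate rotations fixing $w$ and $w'$. Its projection therefore has rank at most one. For a network of size $k\le d_n/2$, the squared error is thus at least $\alpha_n^2(1-k/d_n)\ge\alpha_n^2/2$.

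To estimate $\alpha_n$, use the partial fraction expansion

$$\tanh(Ks)=\frac2K\sum_{j\ge1}\operatorname{Re}\frac1{s-iy_j},\qquad y_j=\frac{(2j-1)\pi}{2K}.$$

For $y>0$, put $q_n(y)=i^{-n}P_n(iy)$. The recurrence reads $a_{n+1}q_{n+1}=yq_n+a_nq_{n-1}$, so $q_n>0$. The polynomial $(P_n(s)-P_n(iy))/(s-iy)$ has degree $n-1$ and is orthogonal to $P_n$. Together with the symmetry of $s$, this gives

$$\mathbb E\frac{P_n(s)}{s-iy}=\frac1{P_n(iy)}\,\mathbb E\frac{P_n(s)^2}{s-iy}=\frac{i^{1-n}\,y}{q_n(y)}\,\mathbb E\frac{P_n(s)^2}{s^2+y^2}.$$

For odd $n$ this number is real, and its sign does not depend on $y$. Keeping only the term $j=1$, we obtain

$$\alpha_n\ge\frac2K\,\frac{y_1}{(1+y_1^2)\,q_n(y_1)}=\frac\pi{(K^2+\pi^2/4)\,q_n(y_1)} .$$

We have $q_1(y)=\sqrt m\,y$. The sequence $(a_j)$ is nondecreasing, and $a_j^2\ge j/(18m)$ for $j\le m$. Hence $q_n(y)\le\prod_{j\le n}(1+y/a_j)\le e^{9my}$. Both estimates follow. ∎

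**Proof of Theorem 3.** It suffices to consider $d=2m$. For larger $d$, pad $X$ with zeros and condition on the additional noise coordinates, which only changes the biases of the network.

Let $m$ be large, let $0<A\le\min\{\rho^2/32,m/16\}$, and put $a=A/m$ and $b=a/(1+2a)$. Let $Y$ be uniform on $\{\pm1\}$. Independently, let $W\sim\mathcal N(0,aI_m)$ be conditioned on $|W|^2\le16A$. We take

$$X=(W,\,YW),$$

so that $|X|\le\rho$. The private bit is the sign of the correlation between the two halves of the feature vector.

Without the conditioning, the release $(x,x')$ given $Y=y$ has density

$$\Big(1-\frac{a^2}{(1+a)^2}\Big)^{m/2}e^{yb\,x\cdot x'}\qquad\text{with respect to}\quad\nu=\mathcal N\Big(0,\frac{1+2a}{1+a}I_{2m}\Big),$$

and the posterior law of $W$ is $\mathcal N(b(x+yx'),bI_m)$. The conditioning multiplies this density by the posterior probability of $\{|W|^2\le16A\}$ divided by its prior probability.

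Let $R=\{\sqrt m/2\le|x|,|x'|\le2\sqrt m\}$, so that $\nu(R)\ge1/2$. On $R$ the posterior mean of $W$ has norm at most $4a\sqrt m\le\sqrt A$. Hence the posterior probability above is at least $1-\mathbb P(|Z|>3\sqrt m)\ge1-e^{-2m}$, where $Z\sim\mathcal N(0,I_m)$. It follows that, on $R$,

$$\frac{dQ}{d\nu}\ge\frac12e^{-A^2/m},\qquad|\eta(x,x')-\tanh(b\,x\cdot x')|\le e^{-2m}.$$

Under $\nu$, conditionally on the two radii, the directions are independent and uniform. On $R$ we have $K=b|x||x'|\in[A/5,4A]$. Let $\alpha$ be the infimum of $\alpha_n$ over this range of $K$. If $\alpha\ge5e^{-2m}$, then Lemma 7 and the triangle inequality give, for every network $h$ of size at most $d_n/2$,

$$\|\eta-h\|_Q^2\ge\frac{\alpha^2}{16}\,e^{-A^2/m}. \tag{18}$$

For part (a), take $A=\rho^2/32$, $n=1$ and $m=\max\{2k,m_\rho\}$, with $m_\rho$ sufficiently large. Then $\alpha\ge c_\rho'/\sqrt m\ge5e^{-2m}$, and (18) gives the claim.

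For part (b), take $n=m$ and $A=\min\{\rho^2/32,m^{2/3}\}$. For large $m$ we have $A\le m/16$ and $d_m\ge\binom{2m-2}m\ge2^{m+1}$. Both $\log A$ and $A^2/m$ are at most $Cm^{1/3}\le Cm/A$. Lemma 7 thus gives $\alpha\ge e^{-Cm/A}$, which exceeds $5e^{-2m}$ when $\rho_1$ and $m_0$ are large. By (18), the squared error is at least $e^{-Cm/A}$, and $m/A\le32m/\rho^2+m^{1/3}$.

Finally, let $m$ be the least odd integer with $m\ge\max\{m_0,\log_2k\}$. Since $m^{1/3}\le m/\rho^2+\rho$, we obtain $\mathcal E_k(\rho)\ge e^{-C\rho}k^{-C/\rho^2}$. ∎

## References

[1] M. Diaz, P. Kairouz, and L. Sankar, "Lower bounds for the MMSE via neural network estimation and their applications to privacy," arXiv:2108.12851.

[2] S. Asoodeh, F. Alajaji, and T. Linder, "Privacy-aware MMSE estimation," in *Proc. IEEE ISIT*, 2016.

[3] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

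[4] M. Welfert, N. Stromberg, M. Diaz, and L. Sankar, "Lower bounds on the MMSE of adversarially inferring sensitive features," arXiv:2505.09004.

[5] K. Gatmiry, J. Kelner, and H. Lee, "Learning mixtures of Gaussians using diffusion models," arXiv:2404.18869.

[6] F. Cole and Y. Lu, "Score-based generative models break the curse of dimensionality in learning a family of sub-Gaussian distributions," in *Proc. ICLR*, 2024.

[7] F. Liu, Y. Yang, and W. Zhu, "Diffusion score estimation with shallow neural networks: Regularity, approximation, and finite-sample rates," arXiv:2610.27206.

[8] S. Jalali, C. Nuzman, and I. Saniee, "Efficient deep learning of GMMs," arXiv:1902.05707.

[9] A. Daniely, "Depth separation for neural networks," arXiv:1702.08489.

[10] Y. Mansour, "An $O(n^{\log\log n})$ learning algorithm for DNF under the uniform distribution," *J. Comput. Syst. Sci.*, vol. 50, 1995.

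[11] D. C. Brydges and T. Kennedy, "Mayer expansions and the Hamilton–Jacobi equation," *J. Stat. Phys.*, vol. 48, 1987.

[12] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[13] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, vol. 12, 1973.

[14] D. Bakry and M. Émery, "Diffusions hypercontractives," in *Séminaire de Probabilités XIX*, Springer, 1985.

[15] P. Graczyk, T. Kemp, and J.-J. Loeb, "Hypercontractivity for log-subharmonic functions," *J. Funct. Anal.*, vol. 258, 2010.

[16] Y. Makovoz, "Random approximants and neural networks," *J. Approx. Theory*, vol. 85, 1996.

[17] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart, "Importance sampling: Intrinsic dimension and computational cost," *Statist. Sci.*, vol. 32, 2017.

[18] K. Atkinson and W. Han, *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*, Springer, 2012.
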